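# A short construction of worst case instances for semidefinite programming based MAX CUT algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Sudakov and Zwick proved that for all rationals $-1<\eta<0$ and $\frac12<a\le\frac{1-\eta}{2}$ there are arbitrarily large graphs in which the maximum cut and its semidefinite relaxation both have value $a|E|$, and in which some optimal vector solution has inner product $\eta$ or $1$ on every edge. We give a short, self-contained proof of this theorem. It needs no Krawtchouk polynomials, no existence theorem for expanders and no divisibility properties of binomial coefficients. The graphs are explicit, simple and regular, and their eigenvalues can be read off from their definition.

## 1 Introduction

In the MAX CUT problem one has to split the vertices of a graph into two parts so that as many edges as possible join different parts. The algorithm of Goemans and Williamson [GW95] solves a semidefinite relaxation, which assigns a unit vector to each vertex, and then separates the vectors by a random hyperplane. Its guarantee, $\alpha\simeq 0.87856$, is proved by examining one edge at a time. The same is true of the variant of Zwick [Zwi99], which does better on graphs whose maximum cut is relatively small.

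Can all the edges of a graph be in the worst position at once? Karloff [Kar99] showed that the constant $\alpha$ is indeed tight, and Alon and Sudakov [AS00] found a simpler argument based on Hamming graphs. In these examples all edges span the same angle. When the maximum cut contains less than about $0.8446$ of the edges, the worst case also calls for edges whose two endpoints receive the same vector. Alon, Sudakov and Zwick [ASZ02] constructed such graphs. Their main theorem is Theorem 3.1 below.

Their proof starts from a Hamming graph, turns each vertex into a clique, and turns each edge into a bipartite expander. Apart from standard linear algebra, it rests on three facts.

* The first identifies the smallest eigenvalue of the Hamming graph, which is a minimum of values of a Krawtchouk polynomial [AS00]. This was later sharpened by Dumer and Kapralova [DK13]. Brouwer, Cioabă, Ihringer and McGinnis [BCIM18] gave a short proof using induction and a three-term recurrence.
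* The second is the existence of regular expanders with prescribed order and degree, obtained from eigenvalue estimates for random regular graphs.
* The third is a divisibility lemma for binomial coefficients, proved by counting carries and applying the Chinese Remainder Theorem.

We keep the plan of [ASZ02], which is to build a graph with a single angle, blow it up, and certify optimality by the smallest eigenvalue. However, we change both constructions, and none of the three facts is then needed. The Hamming graph is replaced by a graph on words whose letters are signed coordinate vectors. Its eigenvalues are averages of products, and can be bounded term by term. In the blow-up, each edge is given a label of its own, and copies of its endpoints are joined when they agree on that label. After scaling, the only new eigenvalues are $0$ and $\pm1$. The only parameter left to choose is a common denominator of two rational numbers.

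Section 2 recalls the algorithms and explains what the theorem says about them. Section 3 contains the whole proof, and Section 4 contains some remarks. As in [ASZ02], tightness refers to the expected value obtained by rounding one particular optimal solution of the relaxation. We do not treat the results of [ASZ02] on MAX NAE-{3}-SAT.

## 2 The relaxation and its rounding

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$, and let $OPT(G)$ be the size of its maximum cut. The value of the relaxation is

$$z^*(G)=\max\Big\{\sum_{\{i,j\}\in E}\frac{1-v_i\cdot v_j}{2}\ :\ v_1,\dots,v_n\in\mathbb R^n,\ \|v_i\|=1\Big\}.$$

A cut corresponds to a solution using only two opposite vectors, so $OPT(G)\le z^*(G)$. The rest of this section is background and is not used in the proof.

A random hyperplane separates $v_i$ from $v_j$ with probability $\arccos(v_i\cdot v_j)/\pi$. Suppose that $OPT(G)=z^*(G)=a|E|$, and that we round an optimal solution having inner product $\eta$ or $1$ on every edge. Edges of the second kind are never cut and contribute nothing to $z^*(G)$. The expected size of the cut is therefore

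$$\frac{2\arccos\eta}{\pi(1-\eta)}\cdot OPT(G).$$

The coefficient attains its minimum $\alpha$ at $\eta_0\simeq-0.689$. Put $t_0=(1-\eta_0)/2\simeq0.8446$. For rational $t_0\le a<1$, Theorem 3.1 with $\eta=1-2a$ gives instances that meet the guarantee $\arccos(1-2a)/(\pi a)$ of [GW95]. For rational $\frac12<a\le t_0$, it gives instances with ratio arbitrarily close to $\alpha$, by letting $\eta$ increase to $\eta_0$ through rational values.

Zwick's algorithm shrinks the inner products by a factor depending on $a$ before rounding. For $\frac12<a<t_0$, its worst case has the same form as above, with a value $\eta<1-2a$ that depends on $a$ (see [Zwi99] and [ASZ02, Section 2]). For rational $a$, rational approximations to this value show that its analysis is tight as well.

## 3 Worst case instances for MAX CUT

The following is Theorem 3.1 of [ASZ02].

**Theorem 3.1** *Suppose that $\eta$ and $a$ are rational, with $-1<\eta<0$ and $\frac12<a\le\frac{1-\eta}{2}$. For infinitely many $n$ there are a simple regular graph $G=(V,E)$ of positive degree on $V=\{1,\dots,n\}$ and unit vectors $u_1,\dots,u_n\in\mathbb R^n$ such that $u_i\cdot u_j\in\{\eta,1\}$ for every $\{i,j\}\in E$, and*

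$$OPT(G)=z^*(G)=\sum_{\{i,j\}\in E}\frac{1-u_i\cdot u_j}{2}=a|E|.$$

By the eigenvalues of a graph $G$ we mean those of its adjacency matrix $A(G)$. We begin with the standard eigenvalue bound (see [MP90], [DP93]), which is also the starting point in [ASZ02].

**Lemma 3.2** *If $G=(V,E)$ is regular of degree $k>0$ and all its eigenvalues are at least $\lambda$, then $z^*(G)\le\frac12(1-\lambda/k)|E|$.*

**Proof.** Let $v_1,\dots,v_n$ be unit vectors. Apply the inequality $f\cdot A(G)f\ge\lambda\|f\|^2$ to each coordinate of these vectors and add the results. This gives $2\sum_{\{i,j\}\in E}v_i\cdot v_j\ge\lambda n=2\lambda|E|/k$. $\square$

We next define the graph with a single angle. Let $0<p<q$ be integers. Take as an alphabet the set $\Omega=\{\pm e_0,\dots,\pm e_q\}$ of signed coordinate vectors in $\mathbb R^{q+1}$. Each letter is opposite to one letter and orthogonal to $2q$ letters. The graph $C(p,q)$ has vertex set $\Omega^q$. Two words are adjacent if their letters are opposite in $p$ positions and orthogonal in the other $q-p$ positions. This is a simple regular graph of degree

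$$d=\binom qp(2q)^{q-p}. \tag{1}$$

**Lemma 3.3** *Every eigenvalue of $C(p,q)$ is at least $-\frac pq\,d$.*

**Proof.** Choose a basis for the real functions on $\Omega$ consisting of the constant $1$, even functions with sum zero, and odd functions. For each $\phi$ in this basis there are numbers $\beta,\gamma$ such that, for all $\omega\in\Omega$,

$$\phi(-\omega)=\beta\,\phi(\omega),\qquad \frac1{2q}\sum_{\omega'\perp\omega}\phi(\omega')=\gamma\,\phi(\omega).$$

Indeed, the displayed sum is the sum of all values of $\phi$ minus $\phi(\omega)+\phi(-\omega)$. So for the three kinds of functions, $(\beta,\gamma)$ equals $(1,1)$, $(1,-1/q)$ and $(-1,0)$, respectively.

The products $f(x)=\phi_1(x_1)\cdots\phi_q(x_q)$ of basis functions form a basis for the functions on $\Omega^q$. Sum such a product over the neighbors of $x$, grouped by the set $T$ of positions in which they are opposite to $x$. We find that $f$ is an eigenvector with eigenvalue

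$$d\cdot\mathbb E_T\Big[\prod_{i\in T}\beta_i\prod_{i\notin T}\gamma_i\Big],$$

where $T$ is a uniformly random $p$-element subset of $\{1,\dots,q\}$.

If some $\phi_i$ is odd, the expression in brackets vanishes unless $i\in T$. This event has probability $p/q$, and the expression is always at least $-1$, so the expectation is at least $-p/q$. If no $\phi_i$ is odd, the expression always has the form $(-1/q)^s$ for an integer $s\ge0$, and so it is at least $-1/q\ge-p/q$. $\square$

The second construction introduces the edges with inner product $1$. Let $H$ be a simple $d$-regular graph whose edges are numbered $1,\dots,m$. Let $\ell\ge0$ be an integer, and put $L=\{0,\dots,\ell\}$. The vertices of the graph $H_\ell$ are the pairs $(x,c)$ with $x\in V(H)$ and $c=(c_0,c_1,\dots,c_m)\in L^{m+1}$. Its edges are of two kinds:

* an *outer* edge joins $(x,c)$ to $(y,c')$ if, for some $j$, the pair $\{x,y\}$ is edge number $j$ of $H$ and $c_j=c'_j$;
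* an *inner* edge joins $(x,c)$ to $(x,c')$ if $c_0\ne c'_0$.

The graph $H_\ell$ is simple. With $K=(\ell+1)^m$, each of its vertices lies on $Kd$ outer edges and $K\ell$ inner edges.

**Lemma 3.4** *Every eigenvalue of $H_\ell$ either equals $K(\mu+\ell)$ for an eigenvalue $\mu$ of $H$, or belongs to $\{-K,0,K\}$.*

**Proof.** Choose a basis for the real functions on $L$ consisting of the constant $1$ and functions with sum zero. The products $\psi(c)=\psi_0(c_0)\cdots\psi_m(c_m)$ of basis functions form a basis for the functions on $L^{m+1}$. Fix such a product, and let $S$ be the set of indices $j$ for which $\psi_j$ has sum zero. The sum of all values of $\psi$ is $(\ell+1)K$ if $S=\emptyset$, and is $0$ otherwise. Similarly, for $0\le j\le m$,

$$\sum_{c':\,c'_j=c_j}\psi(c')=\begin{cases}K\psi(c)&\text{if }S\subseteq\{j\},\\ 0&\text{otherwise.}\end{cases}$$

Let $A_j$ be the adjacency matrix of the graph on $V(H)$ whose only edge is edge number $j$. For a function $f$ on $V(H)$, the sum of $f(y)\psi(c')$ over the neighbors $(y,c')$ of $(x,c)$ is

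$$\sum_{j=1}^m(A_jf)(x)\sum_{c':\,c'_j=c_j}\psi(c')\ +\ f(x)\sum_{c':\,c'_0\ne c_0}\psi(c')\ =\ K\,(Bf)(x)\,\psi(c),$$

where

$$B=\begin{cases}A(H)+\ell I&\text{if }S=\emptyset,\\ -I&\text{if }S=\{0\},\\ A_j&\text{if }S=\{j\}\text{ with }j\ge1,\\ 0&\text{if }|S|\ge2.\end{cases}$$

Thus $A(H_\ell)$ is similar to a block diagonal matrix with one block $KB$ for each $\psi$. In the last three cases, all eigenvalues of $B$ lie in $\{-1,0,1\}$. $\square$

It remains to apply the second construction to the first.

**Proof of Theorem 3.1.** Define $\rho$ by

$$a=\frac{1-\eta}{2(1+\rho)}. \tag{2}$$

By the assumptions, $\rho$ is rational and $0\le\rho<-\eta$. Let $q$ be any positive integer for which $\eta q$ and $\rho q$ are integers. Put $p=-\eta q$, so that $0<p<q$, and let $H=C(p,q)$. By (1), the degree $d$ of $H$ is a multiple of $q$. Hence $\ell=\rho d$ is a nonnegative integer, and $\eta d+\ell$ is a negative integer. In particular, $\eta d+\ell\le-1$.

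Let $G=H_\ell$. It is regular of degree $K(d+\ell)$. By Lemmas 3.3 and 3.4 and the last inequality, all its eigenvalues are at least $K(\eta d+\ell)$. Lemma 3.2 and (2) now give

$$z^*(G)\le\frac12\Big(1-\frac{\eta+\rho}{1+\rho}\Big)|E|=a|E|. \tag{3}$$

Assign to the vertex $(x,c)$ the unit vector $u_{(x,c)}=\frac1{\sqrt q}(x_1,\dots,x_q)$, obtained by concatenating the letters of $x$ and normalizing. There are $n=|V(G)|$ of these vectors, so we may regard them as lying in $\mathbb R^n$. Their inner product is $-p/q=\eta$ on outer edges and $1$ on inner edges. The outer edges form a fraction $d/(d+\ell)=1/(1+\rho)$ of all edges. By (2), this solution has value $a|E|$.

To find a cut of the same value, choose $i\in\{1,\dots,q\}$ and $g\in\{-1,1\}^{q+1}$ uniformly and independently. Give the vertex $(x,c)$ the sign $\sigma(x,c)=g\cdot x_i\in\{-1,1\}$. For any two vertices,

$$\mathbb E\big[\sigma(x,c)\,\sigma(y,c')\big]=\frac1q\sum_{i=1}^q x_i\cdot y_i=u_{(x,c)}\cdot u_{(y,c')}. \tag{4}$$

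The cut defined by $\sigma$ therefore has expected size $a|E|$. Together with (3), this yields

$$a|E|\le OPT(G)\le z^*(G)\le a|E|.$$

Finally, $n\ge(2q+2)^q$ and $q$ can be arbitrarily large, so infinitely many values of $n$ occur. $\square$

## 4 Concluding remarks

It is observed in [ASZ02] that the instances there remain worst case when *valid* constraints are added to the relaxation. These are inequalities $\sum_{i<j}b_{ij}\,v_i\cdot v_j\ge b$ that hold whenever all the $v_i$ are numbers in $\{-1,1\}$. The same averaging argument applies to our instances. Every outcome of $\sigma$ satisfies every valid constraint, so by (4) our vectors do too.

The price of the short proof is the size of the graphs, which is doubly exponential in $q$ when $\ell>0$. Theorem 3.1 makes no demand on size. For small examples with a single angle, see Tate and Gupta [TG25].

Several of the devices used here have well known relatives. The product bases in Lemmas 3.3 and 3.4 are the usual tool for analysis on product spaces (see [OD14, Chapter 8]). Vertex gadgets indexed by labelings of edges are familiar from the construction of Cai, Fürer and Immerman [CFI92], which serves a different purpose. The graph $H_\ell$ can be viewed as a simple graph that imitates $H$ with a loop of weight $\ell$ at each vertex. Removing weights by making copies of vertices is an old idea; see Crescenzi, Silvestri and Trevisan [CST01]. Bhardwaj, Chen and Narayanan [BCN26] use a regular bipartite replacement to remove the weights from certain MAX CUT instances while preserving the optimal face of the relaxation exactly.
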